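# Minimax Estimation of Derivatives of Functions with Weighted Absolutely Summable Fourier Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Li (2020) showed that plug-in kernel ridge regression (KRR) attains the Hölder rate, up to a logarithm, for the derivatives of a function whose Fourier coefficients satisfy $\sum_k(1+|k|)^\alpha|c_k|\le1$. They argued that this rate is nearly minimax. We show that it can be improved by a power of $n$, and we determine by how much. In dimension $d$, the minimax $L_p$ rate for a derivative of order $m<\alpha$ is

$$
\max\Big\{n^{-\frac{\alpha-m+d/2}{2\alpha+2d}},\ \Big(\frac{\log n}{n}\Big)^{\frac{\alpha-m+d/p}{2\alpha+d}},\ \Big(\frac{\log n}{n}\Big)^{\frac{\alpha-m}{2\alpha}}\Big\},\qquad 1\le p\le\infty .
$$

The rate is exact, except that for one value of $p$ when $\alpha\le2m$ our bounds differ by at most $\sqrt{\log n}$. The upper bounds are attained by differentiating a single estimator that does not depend on $\alpha$, $m$ or $p$. Every linear estimator is polynomially slower for each finite $p$. So is every rule that thresholds the Fourier coefficients separately, when $2<p<\infty$ and $\alpha>mp/(p-1)$. The main tool is a sampling lemma showing that every level set of a function with a small Fourier $\ell_1$ norm is detected by a test of low complexity.

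## 1 Introduction

An estimator of a regression function is more useful if its derivatives are also optimal estimators. Liu and Li (2020) studied this *plug-in property* (Bickel and Ritov, 2003) for KRR. One of their two main examples is the class

$$
H^\alpha=\Big\{f:\ \|f\|_{H^\alpha}=\sum_{k\in\mathbb Z^d}(1+|k|)^\alpha|c_k(f)|<\infty\Big\},
$$

where $c_k(f)$ are the Fourier coefficients of $f$. They call it a Hölder class, as do Yang et al. (2017) and Liu and Li (2022). It is also known as a weighted Wiener algebra, and it is the periodic spectral Barron space.

For $d=1$ and $\alpha>m+1/2$, Liu and Li (2020, Section 4) obtain the $L_2$ rate $(\log n/n)^{(\alpha-m)/(2\alpha+1)}$. They infer near optimality from Stone (1982) and from the inclusion in $H^\alpha$ of all periodic Hölder functions of order $\alpha'>\alpha$. That inclusion fails for $\alpha'<\alpha+1/2$, so their lower bound does not follow. This issue does not bear on their upper bound or on the classical Sobolev rate.

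In this article we find the correct rate on $H^\alpha$ under every $L_p$ loss. The difficulty is that the class imposes sparsity in frequency, while a loss with $p>2$ penalizes errors that concentrate in space. We show that an estimator that uses both structures has the same rate in $L_p$ as in $L_2$ for all $p<4$, and typically somewhat beyond.

### 1.1 Related work

For $p=2$ and Gaussian white noise, the problem is one of estimating a sequence in an $\ell_1$ body. The suboptimality of linear rules and the exponents in that model follow from Donoho et al. (1990, 1995) and Donoho and Johnstone (1998). Regression over spectral Barron classes goes back to Barron (1994). Ma and Yang (2026) obtained the minimax $L_2$ rate for the function itself, up to logarithms, on the nonperiodic class. We claim no novelty for the exponents at $p=2$.

Hou and Li (2026) proved sharp rates for KRR derivatives over ordinary Hölder–Zygmund balls, in $L_2$ and, with a wavelet kernel, in $L_\infty$. Their result implies our upper rate at $p=\infty$. For noiseless samples, Voigtlaender (2022) showed that the optimal $L_p$ error on the spectral Barron class is $n^{-\alpha/d-1/\max(p,2)}$ up to logarithms. There the range $2<p<\infty$ follows by interpolation. With noise, interpolation between $p=2$ and $p=\infty$ gives the wrong exponent throughout that range. To our knowledge, the minimax exponent was not known for any $2<p<\infty$.

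Our estimator minimizes a norm subject to linear tests of the residual, as in Nemirovski (1985), Candès and Tao (2007) and Juditsky and Nemirovski (2020). What is new is the family of tests and its analysis. We use Maurey's sampling argument (Pisier, 1981), whose Fourier form appears in Croot et al. (2013). Tests based on level sets recall Yatracos (1985). Approximating a Fourier transform outside a small set of frequencies is an idea from Bourgain (2014) and Haviv and Regev (2016). Temlyakov (1998) showed that keeping the largest Fourier coefficients is suboptimal for noiseless $L_p$ approximation.

### 1.2 Contributions

1. We construct an adaptive estimator and bound the distribution function of its error at every scale (Sections 2 and 3).
2. We determine the minimax rate on $H^\alpha$ for all dimensions, derivative orders and $L_p$ losses, with the one logarithmic exception stated above (Section 4).
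3. We prove polynomially larger lower bounds for all linear estimators, including KRR with any kernel, and for coordinatewise Fourier shrinkage (Section 5).

### 1.3 Notation

Functions are defined on the torus $\mathbb T^d=[0,1)^d$. We write $\psi_k(x)=e^{2\pi\mathrm ik\cdot x}$, $|k|=\max_l|k_l|$ and $\|f\|_{\mathbb A}=\sum_k|c_k(f)|$. The set of real functions with $\|f\|_{H^\alpha}\le1$ is $\mathcal B^\alpha$. The multi-index $\beta\in\mathbb N_0^d$ has order $m=\beta_1+\dots+\beta_d<\alpha$, and

$$
\delta=\sqrt{\log n/n}.
$$

Constants in $\lesssim$ and $\asymp$ may depend on $\alpha,\beta,d,p$ and the noise level $\sigma$, but not on $n$ or $f_0$. We assume that $n$ exceeds a constant with the same dependence. All proofs are in the Appendix.

## 2 A nonlinear plug-in estimator for function derivatives

We observe iid pairs $(X_i,y_i)$, $1\le i\le n$, with $X_i$ uniform on $\mathbb T^d$ and

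$$
y_i=f_0(X_i)+\varepsilon_i,\qquad \mathbb E[e^{t\varepsilon_i}\mid X_i]\le e^{\sigma^2t^2/2}\quad(t\in\mathbb R),\qquad f_0\in\mathcal B^\alpha. \tag{1}
$$

In all lower bounds, the errors are $N(0,\sigma^2)$ with $\sigma>0$ and are independent of the design.

**Dyadic blocks.** Fix a smooth even function $\chi$ that is nonincreasing on $[0,\infty)$, equals one on $[0,1/2]$ and vanishes on $[1,\infty)$. Put

$$
\varphi_0(\xi)=\prod_l\chi(\xi_l),\qquad \varphi_j(\xi)=\varphi_0(2^{-j}\xi)-\varphi_0(2^{1-j}\xi)\quad(j\ge1).
$$

These functions are nonnegative and sum to one. Let $\mathcal T_0$ be the real constants. For $j\ge1$, let $\mathcal T_j$ be the real trigonometric polynomials with frequencies $2^{j-2}<|k|<2^j$. With $\Phi_j=\sum_k\varphi_j(k)\psi_k$, define

$$
\Delta_jf=\Phi_j*f\in\mathcal T_j,\qquad \tilde f_j=\frac1n\sum_{i=1}^ny_i\Phi_j(\cdot-X_i)\in\mathcal T_j .
$$

**Grids.** The group $G_j=2^{-j-2}\mathbb Z^d/\mathbb Z^d$ has $D_j=2^{(j+2)d}$ points. Its uniform probability measure defines an inner product $\langle\cdot,\cdot\rangle_j$ and norms $\|\cdot\|_{p,j}$. Its characters are the $\psi_k$ with $k$ taken modulo $2^{j+2}$, and they define $c_k(u)$ and $\|u\|_{\mathbb A}$ for functions $u$ on $G_j$. On $\mathcal T_j$ the two meanings of $\|\cdot\|_{\mathbb A}$ agree.

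**Tests.** For $s\in\mathbb N$, let $\mathcal U_{j,s}$ consist of the following real functions on $G_j$.

- *Level-set tests.* These are $u=\operatorname{sign}(v)\mathbf 1\{|v|>1/(2q)\}$, where $q\in\{1,\dots,s\}$ and $v$ is an average of $s$ functions of the form $\pm\operatorname{Re}\psi_k$ or $\pm\operatorname{Im}\psi_k$.
- *Spectral tests.* These are the functions with coefficients
$$
c_k(u)=\Big(1-\frac{\tau}{|v_k|}\Big)_+v_k,\qquad v_k=\frac1s\sum_{l=1}^s\omega_l\overline{\psi_k(z_l)},
$$
where $z_l\in G_j$, $\omega_l=\pm1$ and $\tau\in\{0,1,\frac12,\dots,\frac1s\}$. The coefficient is zero if $v_k=0$.

Repetitions are allowed in both averages. Hence $|\mathcal U_{j,s}|\le(2s+1)\binom{4D_j+s}{s}$. Set

$$
t_{j,s}=\log\Big\{(2s+1)\binom{4D_j+s}{s}\Big\}+14\log n\ \lesssim\ s\log(e+D_j/s)+\log n. \tag{2}
$$

**The estimator.** Let $b=4(1+\sigma)$ and $C_\varphi=\sup_{j,x}D_j^{-1}\sum_{z\in G_j}|\Phi_j(z-x)|$. For $0\le j\le n$, let $\hat f_{n,j}$ minimize $\|g\|_{\mathbb A}$ over $g\in\mathcal T_j$ subject to

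$$
|\langle\tilde f_j-g,u\rangle_j|\le b\Big(\|u\|_{2,j}\sqrt{\frac{2t_{j,s}}n}+C_\varphi\|u\|_{\infty,j}\frac{t_{j,s}}n\Big)
\quad\text{for all }s\le n,\ u\in\mathcal U_{j,s}. \tag{3}
$$

This convex program is feasible, since $g=\tilde f_j$ satisfies (3). Ties are broken by the smallest $L_2$ norm. We put

$$
\hat f_n=\sum_{j=0}^n\hat f_{n,j}
$$

and estimate $\partial^\beta f_0$ by $\partial^\beta\hat f_n$. The construction does not involve $\alpha$, $\beta$ or $p$.

## 3 Non-asymptotic analysis

### 3.1 Preliminaries

Write $g_j=\hat f_{n,j}-\Delta_jf_0$ for the error in block $j$, with $\hat f_{n,j}=0$ for $j>n$. Let $r_j=2\|\Delta_jf_0\|_{\mathbb A}$. The definition of $\mathcal B^\alpha$ gives

$$
\sum_{j\ge0}2^{j\alpha}r_j\le2^{2\alpha+1}. \tag{4}
$$

We use the following consequence of the Littlewood–Paley theorem (Schmeisser and Triebel, 1987, Chapter 3). For $2\le p<\infty$ and finitely many $F_j\in\mathcal T_j$,

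$$
\Big\|\sum_jF_j\Big\|_p^2\lesssim\sum_j\|F_j\|_p^2. \tag{5}
$$

The first lemma reduces the analysis to the grids. The second shows that the true blocks pass all the tests.

**Lemma 1.** *The constant $C_\varphi$ is finite, and $\|\partial^\beta g\|_p\lesssim2^{jm}\|g\|_{p,j}$ for all $g\in\mathcal T_j$ and $1\le p\le\infty$.*

**Lemma 2.** *Let $\mathcal E$ be the event that $g=\Delta_jf_0$ satisfies (3) for every $j\le n$. Then $\mathbb P(\mathcal E)\ge1-n^{-10}$, and on $\mathcal E$ we have $\|g_j\|_{\mathbb A}\le r_j$ for all $j\ge0$.*

### 3.2 Detecting a level set

The next lemma is deterministic and is the main step.

**Lemma 3.** *Let $g$ be a real function on $G_j$, and write $D=D_j$. Suppose that $h>0$ and that $A=\{|g|>h\}$ has measure $\mu=|A|/D>0$. Let $q\ge2\|g\|_{\mathbb A}/h$ be an integer, and let $s$ be any one of*

$$
s_1=D\mu,\qquad s_2=\lceil32q^2\log(8/\mu)\rceil,\qquad s_3=\lceil16q^2\log(e+D\mu/q^2)\rceil .
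$$

*Then some positive multiple $u$ of an element of $\mathcal U_{j,s}$ satisfies*

$$
\langle g,u\rangle_j\ge h/4,\qquad \|u\|_{2,j}^2\le1/\mu,\qquad \|u\|_{\infty,j}\le q/\mu. \tag{6}
$$

**Remark** The natural test $\operatorname{sign}(g)\mathbf 1_A/\mu$ is specified by $D\mu$ points. Lemma 3 gives a test with the same signal-to-noise ratio that is specified by about $(\|g\|_{\mathbb A}/h)^2$ frequencies or points. The choice $s_2$ is efficient when $A$ is large, and $s_3$ is efficient when $A$ is small. We use both to obtain exact logarithmic factors.

### 3.3 Error bounds for one block

In this subsection we fix $j$ with $2^j\le\delta^{-1/\alpha}$ and a number $r>0$ with $r_j\le r\le2^{2\alpha+1}+2^d$. Put

$$
D=D_j,\qquad \bar h=\min\{r,\sqrt D\,\delta\},\qquad \mu(h)=D^{-1}\#\{z\in G_j:|g_j(z)|>h\}.
$$

All constants are uniform in $j$ and $r$.

**Theorem 4.** *On $\mathcal E$ we have $\|g_j\|_{\infty,j}\lesssim\bar h$. Moreover, for some constant $c>0$ and all $h>0$,*

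$$
\mu(h)\lesssim\frac{r^2\delta^2}{h^4}\log\Big(e+\min\Big\{\frac{h^4}{r^2\delta^2},\frac{D\delta^2}{h^2}\Big\}\Big), \tag{7}
$$

$$
\mu(h)\lesssim\frac{\delta^2}{h^2}+\min\Big\{e^{-cnh^2/D},\ \frac{r^2}{nh^4}\log^2\Big(e+\frac{Dh^2}{r^2}\Big)\Big\}. \tag{8}
$$

The usual $L_2$ bound for an $\ell_1$ ball, $\|g_j\|_2^2\lesssim r\delta$, would only give $\mu(h)\lesssim r\delta/h^2$. Up to a logarithm, (7) replaces this by its square. Integration yields the following bounds.

**Corollary 5.** *The following hold on $\mathcal E$.*

*(a) For $2\le p<4$, $\|g_j\|_{p,j}^2\lesssim r\delta$. In addition, $\|g_j\|_{4,j}^2\lesssim r\delta\log n$.*

*(b) For $4<p<\infty$,*
$$
\|g_j\|_{p,j}^p\lesssim r^2\delta^2\bar h^{p-4}\log\big(e+\min\{r/\delta,\ \sqrt D\delta/r\}\big).
$$

*(c) For $4<p<\infty$ and $\rho=D/(r\sqrt n)$,*
$$
\|g_j\|_{p,j}^p\lesssim(D/n)^{p/2}\,\frac{\log^{p/2}(e+\rho)}{(1+\rho)^2}+\delta^2\bar h^{p-2}.
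$$

## 4 Minimax optimal rate for the class $H^\alpha$

Define $\epsilon_n=\max\{a_1,a_2,a_3\}$, where

$$
a_1=n^{-\frac{\alpha-m+d/2}{2\alpha+2d}},\qquad
a_2=\Big(\frac{\log n}n\Big)^{\frac{\alpha-m+d/p}{2\alpha+d}},\qquad
a_3=\Big(\frac{\log n}n\Big)^{\frac{\alpha-m}{2\alpha}}.
$$

The exponent of $a_2$ equals that of $a_1$ at $p=p_1$ and that of $a_3$ at $p=p_3$, where

$$
p_1=\frac{4(\alpha+d)}{2m+d},\qquad p_3=\frac{2\alpha}{\alpha-m}.
$$

We have $p_3<4<p_1$ if $\alpha>2m$, and $p_1<4<p_3$ if $\alpha<2m$. Both equal four if $\alpha=2m$. With $p_*=\max\{p_1,p_3\}\ge4$, there are three regimes.

| Range | Order of $\epsilon_n$ | Hardest alternatives |
|---|---|---|
| $p<p_*$ and $\alpha>2m$ | $a_1$ | many small bumps |
| $p\ge p_*$ | $a_2$ | one bump at an unknown location |
| $p<p_*$ and $\alpha\le2m$ | $a_3$ | one cosine of unknown frequency |

**Theorem 6 (Upper bound).** *Let $0\le m<\alpha$, $1\le p\le\infty$ and $f_0\in\mathcal B^\alpha$. On the event $\mathcal E$, which has probability at least $1-n^{-10}$,*

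$$
\|\partial^\beta\hat f_n-\partial^\beta f_0\|_p\lesssim
\begin{cases}
\epsilon_n\sqrt{\log n},&\text{if }\alpha\le2m\text{ and }p=p_*,\\
\epsilon_n,&\text{otherwise.}
\end{cases}
$$

**Theorem 7 (Lower bound).** *Let $0\le m<\alpha$ and $1\le p\le\infty$. There is a constant $c>0$ such that every estimator $T$ satisfies*

$$
\sup_{f_0\in\mathcal B^\alpha}\mathbb P\big(\|T-\partial^\beta f_0\|_p\ge c\,\epsilon_n\big)\ge\frac12 .
$$

**Remark** Neither $\hat f_n$ nor $\mathcal E$ depends on $\alpha$, $\beta$ or $p$. The plug-in property therefore holds at the faster rate, together with adaptation to the smoothness and to the loss. For the regression function itself, the two bounds match for all $\alpha$, $d$ and $p$.

**Remark** The same rates hold in expectation. Since $|\partial^\beta f_0|\le(2\pi)^m$, clipping $\partial^\beta\hat f_n$ at that level does not increase its error. The complement of $\mathcal E$ then contributes $O(n^{-10})$.

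**Remark** For $d=1$ and $p=2$, the minimax exponent is

$$
\min\Big\{\frac{\alpha-m+1/2}{2\alpha+2},\ \frac{\alpha-m}{2\alpha}\Big\}>\frac{\alpha-m}{2\alpha+1}.
$$

For example, the minimax rate for $f_0'$ on $\mathcal B^2$ is $(\log n/n)^{1/4}$, compared with $(\log n/n)^{1/5}$ in Liu and Li (2020). If $\alpha\ge2m$ and $p\le4$, the minimax exponent is at least $1/4$ in every dimension, whereas the Hölder exponent tends to zero as $d$ grows.

## 5 Lower bounds for KRR and Fourier thresholding

Call $T$ *linear* if $T(x)=\sum_iw_i(x)y_i$, with weights that may depend on the whole design. This covers plug-in KRR with any kernel and regularization parameter chosen without the responses.

**Theorem 8.** *For $1\le p\le\infty$, every linear estimator satisfies*

$$
\sup_{f_0\in\mathcal B^\alpha}\mathbb E\|T-\partial^\beta f_0\|_p\gtrsim n^{-\frac{\alpha-m}{2\alpha+d}}.
$$

Thus the exponent of Liu and Li (2020) is optimal among linear estimators. It is strictly smaller than the minimax exponent for every finite $p$.

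The usual nonlinear alternative shrinks the empirical coefficients $\tilde c_k=n^{-1}\sum_iy_i\overline{\psi_k(X_i)}$. Call $\check f$ a *coordinatewise rule* if it is a finite sum

$$
\check f=\sum_k\lambda_k(|\tilde c_k|)\,\tilde c_k\,\psi_k,
$$

where each $\lambda_k:[0,\infty)\to[0,1]$ is nonrandom and nondecreasing. These functions may depend on $n,\alpha,\beta$ and $p$. Hard and soft thresholding, with a separate threshold at each frequency, are examples.

**Theorem 9.** *Let $2<p<\infty$ and $p'=p/(p-1)$. Every coordinatewise rule satisfies*

$$
\sup_{f_0\in\mathcal B^\alpha}\mathbb E\|\partial^\beta\check f-\partial^\beta f_0\|_p\gtrsim n^{-\gamma},\qquad \gamma=\frac12-\frac{m+d/2}{2\alpha+dp'}.
$$

*If $\alpha>mp'$, then $\gamma$ is strictly smaller than the minimax exponent.*

To illustrate, take $m=0$ and $p=4$, and let $d\to\infty$ with $\alpha$ fixed. The exponents in Theorems 8, 9 and 6 tend to $0$, $1/8$ and $1/4$, respectively.

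## 6 Discussion

On $H^\alpha$, the rate of plug-in KRR can be improved polynomially under every $L_p$ loss with $p$ finite, without giving up the plug-in property. Under the uniform loss, the Hölder rate cannot be improved.

Three questions remain open. We have not determined the logarithmic factor when $\alpha\le2m$ and $p=p_*$. The programs (3) have exponentially many constraints, and we do not know whether a polynomial-time estimator attains all the rates. Finally, we work with periodic functions and a uniform design, as in the example of Liu and Li (2020), and we assume known bounds on $\sigma$ and on the radius of the class. Unknown design densities and boundaries would require further arguments.

## Appendix A: Proofs

### A.1 Proofs in Section 3.1

**Proof of Lemma 1.** Let $V_j=\sum_k\varphi_0(2^{-j-1}k)\psi_k$. Poisson summation gives

$$
|\partial^\beta V_j(x)|\lesssim2^{j(d+m)}\big(1+2^j\operatorname{dist}(x,\mathbb Z^d)\big)^{-d-1}.
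$$

The same bound holds for $\Phi_j$, so $C_\varphi<\infty$.

A frequency of $V_j$ and a frequency of $g\in\mathcal T_j$ differ by less than $2^{j+2}$, and $c_k(V_j)=1$ for $|k|\le2^j$. Therefore

$$
g=D_j^{-1}\sum_{z\in G_j}g(z)V_j(\cdot-z).
$$

By the kernel bound, the map $u\mapsto D_j^{-1}\sum_zu(z)\partial^\beta V_j(\cdot-z)$ has norm $\lesssim2^{jm}$ from $L_p(G_j)$ to $L_p(\mathbb T^d)$ for $p=1$ and $p=\infty$. Interpolation gives the other values of $p$. ∎

**Proof of Lemma 2.** Since $|f_0|\le1$, (1) gives $\mathbb E[e^{|y_i|/(1+\sigma)}\mid X_i]\le2e$. Hence $\mathbb E[|y_i|^\ell\mid X_i]\le\ell!\,b^\ell/2$ for all integers $\ell\ge2$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) then shows that, for any bounded real $F$, with probability at least $1-2e^{-t}$,

$$
\Big|\frac1n\sum_iy_iF(X_i)-\int f_0F\Big|\le b\Big(\|F\|_2\sqrt{\frac{2t}n}+\|F\|_\infty\frac tn\Big).
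$$

Take $F=D_j^{-1}\sum_zu(z)\Phi_j(z-\cdot)$. The left side becomes $|\langle\tilde f_j-\Delta_jf_0,u\rangle_j|$. We have $\|F\|_\infty\le C_\varphi\|u\|_{\infty,j}$, and $\|F\|_2\le\|u\|_{2,j}$ by Parseval's identity.

With $t=t_{j,s}$, a union bound gives $\mathbb P(\mathcal E^c)\le2n(n+1)n^{-14}\le n^{-10}$. On $\mathcal E$, minimality gives $\|\hat f_{n,j}\|_{\mathbb A}\le\|\Delta_jf_0\|_{\mathbb A}$, which also holds trivially for $j>n$. Thus $\|g_j\|_{\mathbb A}\le r_j$. ∎

### A.2 Proofs in Section 3.2

**Proof of Lemma 3.** We omit the subscript $j$.

*The case $s=s_1$.* The function $w=\operatorname{sign}(g)\mathbf 1_A/\mu$ is the spectral test with $\tau=0$ built from the points of $A$ and their signs. It satisfies $\langle g,w\rangle>h$ and $\|w\|_2^2=\|w\|_\infty=1/\mu$.

*The case $s=s_2$.* We have $\sum_k(|\operatorname{Re}c_k(g)|+|\operatorname{Im}c_k(g)|)\le qh$. Hence $g/(qh)$ is a convex combination of the functions $\pm\operatorname{Re}\psi_k$ and $\pm\operatorname{Im}\psi_k$, which include zero. Let $v$ be the average of $s$ independent draws from this combination, and put $V=qv$ and $\eta=\mu/8$. Then $\mathbb EV(z)=g(z)/h$. For either sign and any $t>0$, Hoeffding's inequality gives

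$$
\mathbb P\big(\pm\{V(z)-g(z)/h\}\ge t\big)\le e^{-st^2/(2q^2)}\le\eta^{16t^2}.
$$

The function $U=\operatorname{sign}(V)\mathbf 1\{|V|>1/2\}$ is a level-set test. Let $\xi=gU/h-|U|/4$. Fix $z$, and suppose by symmetry that $a=g(z)/h\ge0$. Then

$$
\mathbb E\xi(z)=(a-\tfrac14)\,\mathbb P(V(z)>\tfrac12)-(a+\tfrac14)\,\mathbb P(V(z)<-\tfrac12).
$$

The subtracted term is at most $(a+\frac14)\eta^{16(a+1/2)^2}\le\eta$, because $\eta\le1/e$. The first term is at least $-\eta/4$ if $a<1/4$. It is nonnegative if $a\ge1/4$, and it is at least $\frac34(1-\eta^4)$ if $a>1$. In all cases,

$$
\mathbb E\xi(z)\ge\tfrac34\mathbf 1_A(z)-2\eta.
$$

Averaging over $z$ gives $\mathbb E\langle\xi,1\rangle\ge\mu/2$. Some realization therefore has

$$
\langle g,U\rangle\ge\frac h4(\|U\|_1+\mu).
$$

Since $\|U\|_2^2=\|U\|_1$, the function $u=U/(\|U\|_1+\mu)$ satisfies (6).

*The case $s=s_3$.* Draw $z_1,\dots,z_s$ independently and uniformly from $A$. Let $U$ be the spectral test with $\omega_l=\operatorname{sign}g(z_l)$ and $\tau=1/q$. For every realization,

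$$
\sum_kc_k(g)\overline{v_k}=\frac1s\sum_l|g(z_l)|>h,\qquad |c_k(U)-v_k|\le\tau.
$$

Hence $\langle g,U\rangle\ge h-\tau\|g\|_{\mathbb A}\ge h/2$.

Put $Z=\sum_k(|v_k|-\tau/2)_+^2$. The inequality $2\tau(t-\tau)_+\le(t-\tau/2)_+^2$ gives

$$
\|U\|_2^2\le Z,\qquad \|U\|_\infty\le\sum_k(|v_k|-\tau)_+\le qZ/2 .
$$

With $w$ as in the first case, $\mathbb Ev_k=c_k(w)$ and $\sum_k|c_k(w)|^2=1/\mu$. Hoeffding's inequality for the real and imaginary parts gives $\mathbb P(|v_k-c_k(w)|>t)\le4e^{-st^2/4}$. Therefore

$$
\mathbb E(|v_k-c_k(w)|-\tau/2)_+^2\le\int_0^\infty8t\,e^{-s(t+\tau/2)^2/4}\,dt\le\frac{16}se^{-s/(16q^2)}\le\frac1{D\mu}.
$$

Since $(|v_k|-\tau/2)_+\le|c_k(w)|+(|v_k-c_k(w)|-\tau/2)_+$, we obtain $\mathbb EZ\le4/\mu$. For a realization with $Z\le4/\mu$, the function $u=U/2$ satisfies (6). ∎

### A.3 Proofs in Section 3.3

**Proof of Theorem 4.** The condition on $j$ implies $j\le n$ and $\log D\lesssim\log n$. Fix $h$ with $\mu=\mu(h)>0$. Then $h<\|g_j\|_{\mathbb A}\le r$, so $q=\lceil2r/h\rceil\le3r/h$. Apply Lemma 3 to $g_j$.

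Suppose first that $s\le n$. Both $\hat f_{n,j}$ and $\Delta_jf_0$ satisfy (3), which is homogeneous in $u$. By (6),

$$
h\lesssim\sqrt{\frac{t_{j,s}}{n\mu}}+\frac rh\,\frac{t_{j,s}}{n\mu}.
$$

Since $r\lesssim1$, whichever term is larger we get $\mu h^2\lesssim t_{j,s}/n$. By (2),

$$
\mu h^2\le C\Big\{\frac{s\log(e+D/s)}n+\delta^2\Big\}\lesssim s\delta^2,\qquad s\in\{s_1,s_2,s_3\}. \tag{9}
$$

If $s>n$, then (9) holds trivially, because $\mu h^2\lesssim1$.

Taking $s=s_1$ gives $h^2\lesssim D\delta^2$. Together with $h<r$, this proves the bound on $\|g_j\|_{\infty,j}$.

Put $\kappa=r^2\delta^2/h^4$. Taking $s=s_2$ gives $\mu\lesssim\kappa\log(8/\mu)$. Considering $\mu\le\kappa$ and $\mu>\kappa$ separately, we obtain $\mu\lesssim\kappa\log(e+1/\kappa)$.

Taking $s=s_3$ and $\theta=D\mu h^2/r^2$ gives $\mu\lesssim\kappa\log(e+\theta)$, or equivalently

$$
\theta\lesssim(D\delta^2/h^2)\log(e+\theta).
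$$

Because $\log(e+\theta)\le\sqrt{e+\theta}$, it follows that $\log(e+\theta)\lesssim\log(e+D\delta^2/h^2)$. This proves (7).

For (8), we may assume $\mu h^2>2C\delta^2$. The term $\delta^2$ in (9) can then be absorbed. The choice $s_1$ gives $h^2\lesssim(D/n)\log(e+1/\mu)$, and hence $\mu\lesssim e^{-cnh^2/D}$. The choice $s_3$ gives the other bound, since

$$
(r/h)^2\le s_3\lesssim(r/h)^2\log(e+Dh^2/r^2).\qquad∎
$$

**Proof of Corollary 5.** By Theorem 4, $\|g_j\|_{p,j}^p=p\int_0^{C\bar h}h^{p-1}\mu(h)\,dh$.

(a) Substitute $h=t\sqrt{r\delta}$. Use $\mu\le1$ for $t\le1$, and $\mu\lesssim t^{-4}\log(e+t)$ from (7) for $t>1$. The integral in $t$ converges if $p<4$. If $p=4$, its range is $t\lesssim\sqrt{r/\delta}\lesssim n^{1/4}$, so it is $O(\log^2n)$.

(b) Since $h\lesssim r$, the first option in (7) has a logarithm $\lesssim\log(e+r/\delta)$. For the second option,

$$
\int_0^{C\bar h}h^{p-5}\log(e+D\delta^2/h^2)\,dh\lesssim\bar h^{p-4}\log(e+D\delta^2/\bar h^2)\lesssim\bar h^{p-4}\log(e+\sqrt D\delta/r).
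$$

(c) The first term of (8) contributes $O(\delta^2\bar h^{p-2})$. After the substitution $h=t\sqrt{D/n}$, the second contributes at most a constant times

$$
(D/n)^{p/2}\int_0^\infty t^{p-1}\min\{e^{-ct^2},\ \rho^{-2}t^{-4}\log^2(e+\rho^2t^2)\}\,dt .
$$

The integral is bounded when $\rho\le1$. For $\rho>1$, split it at $t_0=\{(4/c)\log(e+\rho)\}^{1/2}$. The part below $t_0$ is $\lesssim\rho^{-2}\log^{p/2}(e+\rho)$. The part above $t_0$ is $\lesssim e^{-ct_0^2/2}\le\rho^{-2}$. ∎

### A.4 Proofs in Section 4

Define the scales

$$
N_1=n^{1/(2\alpha+2d)},\qquad N_2=\delta^{-2/(2\alpha+d)},\qquad N_3=\delta^{-1/\alpha}.
$$

Then $a_1=N_1^{m-\alpha-d/2}=N_1^{m+d/2}/\sqrt n$, $a_2=N_2^{m-\alpha-d/p}$ and $a_3=N_3^{m-\alpha}$.

**Proof of Theorem 6.** We work on $\mathcal E$ and write $N=2^j$ and $E_j=\partial^\beta g_j$. The error is $\sum_jE_j$. By Lemma 2 and (4),

$$
\sum_{N>N_3}\|E_j\|_\infty\lesssim\sum_{N>N_3}N^mr_j\lesssim a_3.
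$$

All remaining sums are restricted to $N\le N_3$, where Section 3.3 applies. Blocks with $r_j=0$ vanish and are omitted. Lemma 1 is used throughout to pass from $g_j$ to $E_j$.

By (4), $\bar r_j=2^{2\alpha+1}N^{-\alpha}$ is an admissible value of $r$. For this value and $x=N/N_2$, direct substitution gives

$$
N^m\delta^{2/p}\bar h^{1-2/p}\asymp a_2\,x^m\min\{x^{d/2},x^{-\alpha}\}^{1-2/p},\qquad \sqrt D\delta/r\asymp x^{\alpha+d/2}. \tag{10}
$$

Note that $m-\alpha(1-2/p)$ is negative, zero or positive according as $p>p_3$, $p=p_3$ or $p<p_3$.

*Case 1: $p=\infty$.* Theorem 4 gives $\|E_j\|_\infty\lesssim N^m\bar h$. By (10), these bounds sum to $O(a_2)$.

*Case 2: $\alpha>2m$ and $p<p_1$.* The norms increase with $p$, and $\epsilon_n\asymp a_1$ on this whole range. We may therefore assume $4<p<p_1$. Use Corollary 5(c) with $r=\bar r_j$, so that $\rho\asymp t^{\alpha+d}$ for $t=N/N_1$. This gives

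$$
\|E_j\|_p\lesssim a_1\,t^{m+d/2}(1+t)^{-2(\alpha+d)/p}\log^{1/2}(e+t)+N^m\delta^{2/p}\bar h^{1-2/p}.
$$

The first terms sum to $O(a_1)$, because $p<p_1$ means $m+d/2<2(\alpha+d)/p$. The second terms sum to $O(a_2)$ by (10), because $p>4>p_3$. Finally, $a_2\lesssim a_1$.

*Case 3: $p_*<p<\infty$, or $\alpha>2m$ and $p=p_*$.* Here $p>4$, $p\ge p_1$ and $p>p_3$. For $N>N_2$, Corollary 5(b) with $r=\bar r_j$ and (10) give

$$
\|E_j\|_p\lesssim a_2\,x^{m-\alpha(1-2/p)}\log^{1/p}(e+x).
$$

These terms sum to $O(a_2)$.

For $N\le N_2$ we sum pointwise, as in the embedding theorem of Jawerth (1977). Fix $p_0\in(4,p)$. By Theorem 4, $|E_j|\le B_j:=CN^{m+d/2}\delta$ for a suitable $C$. Define a function $S\ge0$ by

$$
S^p=\sum_{N\le N_2}B_j^{p-p_0}|E_j|^{p_0}.
$$

At each point, $|E_j|\le\min\{B_j,\ S(S/B_j)^{p/p_0-1}\}$. The $B_j$ grow geometrically, so splitting the sum at $B_j=S$ gives $\sum_{N\le N_2}|E_j|\lesssim S$.

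Apply Corollary 5(b) with exponent $p_0$ and $r=r_j':=r_j+\sqrt{D_j}\delta$. This value is admissible, since $\sqrt{D_j}\delta\le2^d$ for $N\le N_2$. It makes the logarithm bounded, and we obtain

$$
\|E_j\|_{p_0}^{p_0}\lesssim B_j^{p_0}\,\frac{(r_j')^2}{D_j^2\delta^2}.
$$

By (4) and $\delta=N_2^{-\alpha-d/2}$, we also have $\sum_{N\le N_2}N^\alpha r_j'\lesssim1$. Therefore

$$
\|S\|_p^p\lesssim\delta^{p-2}\sum_{N\le N_2}N^{p(m+d/2)-2(\alpha+d)}(N^\alpha r_j')^2\lesssim\delta^{p-2}N_2^{p(m+d/2)-2(\alpha+d)}=a_2^p.
$$

The second inequality uses $p\ge p_1$, which makes the exponent of $N$ nonnegative.

*Case 4: $\alpha<2m$ and $p<p_3$.* We may assume $4<p<p_3$. Use Corollary 5(b) with $r=\bar r_j$ and $\bar h\le r$. For $t=N/N_3\le1$ we have $r/\delta\asymp t^{-\alpha}$, so

$$
\|E_j\|_p\lesssim a_3\,t^{m-\alpha(1-2/p)}\log^{1/p}(e+1/t).
$$

The power of $t$ is positive, and the sum is $O(a_3)$.

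*Case 5: $\alpha=2m$ and $p\le4$.* We may assume $p\ge2$. For $p<4$, combine (5), Corollary 5(a) with $r=r_j$, and (4):

$$
\Big\|\sum_jE_j\Big\|_p^2\lesssim\delta\sum_jN^\alpha r_j\lesssim\delta=a_3^2 .
$$

For $p=4$, the same calculation has an additional factor $\log n$.

*Case 6: $\alpha<2m$ and $p=p_3$.* Now $p>4$, $m=\alpha(1-2/p)$ and $a_3=\delta^{2/p}$. Combine (5), Corollary 5(b) with $r=r_j$, and (4):

$$
\Big\|\sum_jE_j\Big\|_p^2\lesssim(\log n)^{2/p}a_3^2\sum_j(N^\alpha r_j)^{2-4/p}\lesssim(\log n)^{2/p}a_3^2 .
$$

The six cases cover all parameters. ∎

**Proof of Theorem 7.** The Kullback–Leibler divergence of the sample law under $f$ from that under zero is $n\|f\|_2^2/(2\sigma^2)$. We use Fano's inequality in the following form (see Tsybakov, 2009, Chapter 2). Suppose that $M\ge16$ functions in $\mathcal B^\alpha$ each have divergence at most $(\log M)/4$, and that their derivatives are pairwise at least $2\epsilon$ apart in $L_p$. Then every estimator has error at least $\epsilon$, with probability at least $1/2$, at one of these functions.

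Fix a nonzero real $\zeta\in C_c^\infty((0,1)^d)$, with Fourier transform $\hat\zeta$. Compact support implies $\partial^\beta\zeta\ne0$. For an integer $N$, let

$$
F_\omega(x)=\sum_{\ell\in\{0,\dots,N-1\}^d}\omega_\ell\,\zeta(Nx-\ell).
$$

Sums of this kind also appear in Voigtlaender (2022). The bumps have disjoint supports, so

$$
\|\partial^\beta F_\omega\|_p\asymp N^{m-d/p}\|\omega\|_{\ell_p},\qquad \|F_\omega\|_2^2\asymp N^{-d}\|\omega\|_{\ell_2}^2 .
$$

Moreover, $c_k(F_\omega)=N^{-d}\hat\zeta(k/N)\sum_\ell\omega_\ell e^{-2\pi\mathrm ik\cdot\ell/N}$. Over any cube of $N^d$ consecutive frequencies, the absolute values of the last sum add up to at most $N^d\|\omega\|_{\ell_2}$, by Parseval's identity and the Cauchy–Schwarz inequality. Summing over cubes and using the rapid decay of $\hat\zeta$ gives

$$
\|F_\omega\|_{H^\alpha}\lesssim N^\alpha\|\omega\|_{\ell_2}.
$$

Hence each of the following families lies in $\mathcal B^\alpha$ when the constant $c_0>0$ is small.

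*Many bumps.* Take $N=\lceil N_1\rceil$. The Varshamov–Gilbert bound supplies at least $2^{N^d/8}$ binary vectors $\omega$ at pairwise Hamming distance at least $N^d/8$. The functions $c_0N^{-\alpha-d/2}F_\omega$ have divergence $\lesssim c_0^2nN^{-2\alpha-d}\le c_0^2N^d$. Their derivatives are separated by $\gtrsim c_0a_1$.

*One bump.* Take $N=\lceil N_2\rceil$ and the $N^d$ functions $c_0N^{-\alpha}F_\omega$ with $\omega$ a coordinate vector. Their divergence is $\lesssim c_0^2nN^{-2\alpha-d}\le c_0^2\log n$. Their derivatives are separated by $\gtrsim c_0a_2$.

*One cosine.* Take $N=\lceil N_3\rceil$ and the $N^d$ functions $c_0N^{-\alpha}\operatorname{Re}\psi_k$ with $k\in\{N+1,\dots,2N\}^d$. Their divergence is $\lesssim c_0^2nN^{-2\alpha}\le c_0^2\log n$. The $L_p$ norm dominates every Fourier coefficient, so their derivatives are separated by $\gtrsim c_0a_3$.

We have $\log M\gtrsim N^d$ for the first family and $\log M\asymp\log n$ for the other two. Fano's inequality therefore applies to all three when $c_0$ is small enough. ∎

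### A.5 Proofs in Section 5

For an integer $N$, let $\Lambda=\{N+1,\dots,2N\}^d$. For $Q\subset\Lambda$, let $P_Q=\sum_{k\in Q}\psi_k$. On $\Lambda$ we have $N^m\le k^\beta\le(2N)^m$.

**Proof of Theorem 8.** It suffices to treat $p=1$. Let $\mathcal R$ be the maximal risk, which we may assume finite, and take $N=\lceil n^{1/(2\alpha+d)}\rceil$.

Under $f_0=0$, the variable $T(x)$ is conditionally Gaussian with standard deviation $\sigma\|w(x)\|_{\ell_2}$. Hence

$$
\mathbb E\int\|w(x)\|_{\ell_2}\,dx\lesssim\mathcal R.
$$

Put $Wf(x)=\sum_iw_i(x)f(X_i)$. Jensen's inequality, conditionally on the design, gives $\mathbb E\|Wf-\partial^\beta f\|_1\le\mathcal R$ for $f\in\mathcal B^\alpha$. Applying this to multiples of $\operatorname{Re}\psi_k$ and $\operatorname{Im}\psi_k$ yields

$$
\mathbb E\|W\psi_k-\partial^\beta\psi_k\|_1\lesssim N^\alpha\mathcal R,\qquad k\in\Lambda.
$$

We have $\sum_{k\in\Lambda}\overline{\psi_k(x)}\,W\psi_k(x)=\sum_iw_i(x)P_\Lambda(X_i-x)$ and $|\sum_{k\in\Lambda}\overline{\psi_k}\,\partial^\beta\psi_k|\ge N^{d+m}$. For every $x$, it follows that

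$$
N^{d+m}\le\|w(x)\|_{\ell_2}\Big(\sum_i|P_\Lambda(X_i-x)|^2\Big)^{1/2}+\sum_{k\in\Lambda}|W\psi_k(x)-\partial^\beta\psi_k(x)| .
$$

For fixed $x$, the sum inside the square root has mean $nN^d$. It is thus at most $2nN^d$ with probability at least $1/2$. Take expectations on that event and integrate over $x$:

$$
N^{d+m}\lesssim\big(\sqrt{nN^d}+N^{d+\alpha}\big)\mathcal R\le2N^{d+\alpha}\mathcal R .
$$

Hence $\mathcal R\gtrsim N^{m-\alpha}$. ∎

**Proof of Theorem 9.** Let $N_0=n^{1/(2\alpha+dp')}$, $M=\lceil N_0^{p'/2}\rceil$ and $N=M\lceil N_0/M\rceil$. Since $p'<2$, we have $N\asymp N_0$ and $M^dN^\alpha\asymp\sqrt n$. The claimed bound is of order $N^{m+d/2}/\sqrt n$.

Partition $\Lambda$ into cubes $Q$ of side $M$. For a small constant $c_0\in(0,1)$, all the functions

$$
f_Q=2c_0n^{-1/2}\operatorname{Re}P_Q
$$

belong to $\mathcal B^\alpha$. Put $\eta=2^{-m-1}c_0/(2b+b^2)$, and call $k\in\Lambda$ *active* if $\lambda_k(1/(\eta\sqrt n))\ge\eta$.

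Suppose first that the set $O$ of active frequencies has at least $\eta N^d$ elements, and take $f_0=0$. Given the design, the real or the imaginary part of $\tilde c_k$ is a centered Gaussian variable with variance at least $\sigma^2/(2n)$. For $k\in O$, therefore,

$$
\mathbb E|c_k(\check f)|\ge n^{-1/2}\,\mathbb P\big(|\tilde c_k|\ge1/(\eta\sqrt n)\big)\gtrsim n^{-1/2}.
$$

Since $p>2$, Parseval's identity and the Cauchy–Schwarz inequality give

$$
\mathbb E\|\partial^\beta\check f\|_p\ge N^m|O|^{-1/2}\sum_{k\in O}\mathbb E|c_k(\check f)|\gtrsim N^{m+d/2}/\sqrt n .
$$

Otherwise, some cube $Q$ contains at most $\eta M^d$ active frequencies. Take $f_0=f_Q$. For $k\in Q$ we have $\mathbb E|\tilde c_k|^2\le(c_0^2+1+\sigma^2)/n\le b^2/n$, so $\mathbb E|c_k(\check f)|\le b/\sqrt n$. If $k$ is not active, monotonicity of $\lambda_k$ improves this to

$$
\mathbb E|c_k(\check f)|\le\eta\,\mathbb E|\tilde c_k|+\eta\sqrt n\,\mathbb E|\tilde c_k|^2\le\eta(b+b^2)/\sqrt n .
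$$

By the choice of $\eta$,

$$
\sum_{k\in Q}k^\beta\,\mathbb E|c_k(\check f)|\le\frac{c_0N^mM^d}{2\sqrt n},\qquad\text{whereas}\qquad\sum_{k\in Q}k^\beta c_k(f_Q)\ge\frac{c_0N^mM^d}{\sqrt n}.
$$

Hence $\mathbb E|\int\partial^\beta(\check f-f_Q)\overline{P_Q}|\gtrsim N^mM^d/\sqrt n$. Since $p'>1$, the usual Dirichlet kernel estimate gives $\|P_Q\|_{p'}\lesssim M^{d/p}$. By Hölder's inequality,

$$
\mathbb E\|\partial^\beta(\check f-f_Q)\|_p\gtrsim N^mM^{d/p'}/\sqrt n\asymp N^{m+d/2}/\sqrt n .
$$

It remains to compare exponents. Those of $a_1,a_2,a_3$ are

$$
\frac12-\frac{m+d/2}{2\alpha+2d},\qquad \frac12-\frac{m+d/2-d/p}{2\alpha+d},\qquad \frac12-\frac m{2\alpha}.
$$

They exceed $\gamma$ exactly when $p'<2$, $2\alpha>(m-d/2)p'$ and $\alpha>mp'$, respectively. The first two conditions hold because $p>2$ and $m<\alpha$. ∎

## References

Barron, A. R. (1994). Approximation and estimation bounds for artificial neural networks. *Machine Learning*, 14.

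Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Annals of Statistics*, 31.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bourgain, J. (2014). An improved estimate in the restricted isometry problem. In *Geometric Aspects of Functional Analysis*. Springer.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Annals of Statistics*, 35.

Croot, E., Łaba, I., and Sisask, O. (2013). Arithmetic progressions in sumsets and $L^p$-almost-periodicity. *Combinatorics, Probability and Computing*, 22.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Annals of Statistics*, 26.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G., and Picard, D. (1995). Wavelet shrinkage: asymptopia? *Journal of the Royal Statistical Society, Series B*, 57.

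Donoho, D. L., Liu, R. C., and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Annals of Statistics*, 18.

Haviv, I. and Regev, O. (2016). The restricted isometry property of subsampled Fourier matrices. In *Proceedings of SODA*.

Hou, Y. and Li, Y. (2026). Kernel ridge regression over Hölder classes: function and derivative losses. arXiv:2607.26065.

Jawerth, B. (1977). Some observations on Besov and Lizorkin–Triebel spaces. *Mathematica Scandinavica*, 40.

Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. *Electronic Journal of Statistics*, 14.

Liu, Z. and Li, M. (2020). On the estimation of derivatives using plug-in kernel ridge regression estimators. arXiv:2006.01350. Published in *Journal of Machine Learning Research*, 24 (2023).

Liu, Z. and Li, M. (2022). Optimal plug-in Gaussian processes for modelling derivatives. arXiv:2210.11626.

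Ma, S. and Yang, Y. (2026). Minimax rates for learning spectral Barron functions by deep ReLU neural networks. arXiv:2609.39020.

Nemirovski, A. (1985). Nonparametric estimation of smooth regression functions. *Soviet Journal of Computer and Systems Sciences*, 23.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Schmeisser, H.-J. and Triebel, H. (1987). *Topics in Fourier Analysis and Function Spaces*. Wiley.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10.

Temlyakov, V. N. (1998). Greedy algorithm and $m$-term trigonometric approximation. *Constructive Approximation*, 14.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Voigtlaender, F. (2022). $L^p$ sampling numbers for the Fourier-analytic Barron space. arXiv:2208.07605.

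Yang, Y., Bhattacharya, A., and Pati, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13.
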